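# THE COST OF RECURSION IN THE MEAN INTEGRATED SQUARED ERROR OF δ-FUNCTION DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear recursion of order $k$ estimates a density on the line by storing $k$ functions and updating them, with nonrandom coefficients and kernels, as each observation arrives. We compare its mean integrated squared error with that of the best nonrecursive δ-function estimator. For every square integrable density there is such a recursion, with kernels depending on the modulus of the characteristic function, which is within a factor $1+C\sqrt k\,e^{-2\pi\sqrt k}$ of the optimum at every sample size. Here $C$ is absolute. This order in $k$ is exact for each density whose characteristic function has modulus asymptotic to $L|t|^{-p}$, with $L>0$ and $p>1/2$. For the maximum error over an arbitrary $L_2$-bounded class the factor is $1+Ck^{-2}$, apart from an additive $O(1/n)$, and for each $k$ some class forces a loss of this order. The upper bound applies in particular to the Lipschitz classes with tail restrictions of Cheng and Serfling.

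Key phrases: Recursive density estimation; mean integrated squared error; optimal δ-sequences; rational approximation.

---

**1. Introduction and a basic lemma.** Let $X_1,X_2,\dots$ be independent observations from a square integrable density $f$ on the line, with characteristic function $\phi$. An estimator $F$ is judged by its *mean integrated squared error* (MISE) $J(f,F)=E\|F-f\|^2$, where $\|\cdot\|$ is the $L_2$ norm. We ask how much of this accuracy must be given up if the estimator is to be computed recursively.

The δ-function estimator and the recursive estimator of Wolverton and Wagner (1969) type are

$$f_n(x)=n^{-1}\sum_{i=1}^n\delta_n(x-X_i),\tag{1.1}$$

$$\tilde f_n(x)=n^{-1}\sum_{i=1}^n\delta_i(x-X_i).\tag{1.2}$$

Throughout, kernels are nonrandom real $L_2$ functions, with no restriction on sign or integral. Our benchmarks, for a single density and for a class $\mathcal F$, are

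$$J_n^*(f)=\inf_{\delta_n}J(f,f_n),\qquad J_n^*(\mathcal F)=\inf_{\delta_n}\sup_{f\in\mathcal F}J(f,f_n).$$

Cheng and Serfling (1979) proved that $J(f,\tilde f_n)\le n^{-1}\sum_{i\le n}J(f,f_i)$. They used this to carry rates of convergence from (1.1) to (1.2), including a rate for Lipschitz densities with restricted tails. Their inequality loses a factor $1/(1-\gamma)$ at the rate $n^{-\gamma}$, $0<\gamma<1$, and a factor of order $\log n$ at the rate $n^{-1}\log n$.

Later comparisons concern a fixed kernel and a smooth target. Hall and Patil (1994) and Mokkadem, Pelletier and Slaoui (2009) computed asymptotic efficiencies of recursive and on-line estimators. For (1.2), with a second order kernel and the best power bandwidths, the efficiency is about $0.94$. Comte and Marie (2020) obtained the minimax rate for (1.2) over Nikol'skii classes, together with bandwidth selectors. Closest to our question is the work of Yang and Yao (2023) on local linear smoothing. They store statistics for $k$ candidate bandwidths and obtain asymptotic efficiency $1-O(1/k)$.

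We call $\tilde f_n$ a *recursion of order $k$* if

$$S_0=0,\qquad S_n(x)=A_nS_{n-1}(x)+g_n(x-X_n),\qquad \tilde f_n(x)=a_n^{T}S_n(x),\tag{1.3}$$

where $A_n$ is a nonrandom real $k\times k$ matrix, $a_n\in\mathbb R^k$ is nonrandom, and $g_n$ is a vector of $k$ kernels. Thus $k$ numbers are stored for each $x$, and no final sample size is specified. Order one includes (1.2), the variant of Wegman and Davies (1979), and the stochastic approximation estimators.

Put
$$\varepsilon_k=\sqrt k\,e^{-2\pi\sqrt k}.$$
The letters $C$ and $\kappa$ denote positive constants which may change from line to line. They are absolute unless otherwise stated.

In Section 2 we show that for every $f\in L_2$ some recursion of order $k$ has MISE at most $(1+C\varepsilon_k)J_n^*(f)$ for all $n$. No smoothness or tail condition is needed. When $|\phi|$ has exact algebraic decay, every recursion of order $k$ loses a constant multiple of $\varepsilon_k$ along a sequence of sample sizes. In Section 3 we show that the worst case loss over $L_2$-bounded classes has exact order $k^{-2}$, apart from an additive $O(1/n)$. We then apply the upper bound to the classes of Cheng and Serfling.

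Every estimator above has the form

$$F_n(x)=\sum_{i=1}^nD_{n,i}(x-X_i).\tag{1.4}$$

For (1.3) we have $D_{n,i}=a_n^TA_n\cdots A_{i+1}g_i$. Hence, for all $n\ge i$, $D_{n,i}$ lies in the span $G_i$ of the components of $g_i$, and $\dim G_i\le k$.

Write $\hat g(t)=\int e^{\mathrm itx}g(x)\,dx$ and

$$c=c(t)=|\phi(t)|^{-2}-1,$$

so that $0<c\le\infty$ for $t\neq0$. The following lemma refines the calculation by which Watson and Leadbetter (1963) found $J_n^*(f)$.

LEMMA 1. *For $F_n$ as in* (1.4), *put $e_i=\hat D_{n,i}-(n+c)^{-1}$. Then*

$$J_n^*(f)=\frac1{2\pi}\int\frac{1-|\phi|^2}{n+c}\,dt$$

*and*

$$J(f,F_n)=J_n^*(f)+\frac1{2\pi}\int(1-|\phi|^2)\Big\{\sum_i|e_i|^2+c^{-1}\Big|\sum_ie_i\Big|^2\Big\}dt.\tag{1.5}$$

PROOF. Let $w_i=\hat D_{n,i}$. Independence and Parseval's identity give

$$J(f,F_n)=\frac1{2\pi}\int\Big\{|\phi|^2\Big|1-\sum_iw_i\Big|^2+(1-|\phi|^2)\sum_i|w_i|^2\Big\}dt.\tag{1.6}$$

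For $t\ne0$ the integrand is $1-|\phi|^2$ times

$$c^{-1}\Big|1-\sum_iw_i\Big|^2+\sum_i|w_i|^2=\frac1{n+c}+\sum_i|e_i|^2+c^{-1}\Big|\sum_ie_i\Big|^2,\tag{1.7}$$

since the terms linear in the $e_i$ cancel. The function $(n+c)^{-1}$ is even and at most $|\phi|^2$, so it is the transform of a real $U_n\in L_2$. The choice $\delta_n=nU_n$ in (1.1) makes every $e_i$ vanish. □

We also need two elementary facts about real inner product spaces. First, for any vectors $y_0,\dots,y_n$,

$$\sum_{i=1}^n\|iy_i-(i-1)y_{i-1}\|^2=n\|y_n\|^2+\sum_{i=1}^ni(i-1)\|y_i-y_{i-1}\|^2,\tag{1.8}$$

as is seen by expanding and telescoping. Second, if the Gram matrix of $y_1,\dots,y_K$ has least eigenvalue $\lambda$, and $\dim G\le k<K$, then

$$\sum_{j=1}^K\operatorname{dist}^2(y_j,G)\ge(K-k)\lambda.\tag{1.9}$$

Indeed, the left side is the squared Hilbert–Schmidt norm of the map sending $z\in\mathbb R^K$ to the component of $\sum z_jy_j$ orthogonal to $G$. There are $K-k$ orthonormal vectors $z$ for which $\sum z_jy_j$ is itself orthogonal to $G$, and each contributes at least $\lambda$.

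**2. On the cost of recursion for a single density.** By Lemma 1, a good recursion must reproduce the functions $n\mapsto(n+c)^{-1}$ for all $c$ at once. Root-exponential accuracy in problems of this kind goes back to Newman (1964). Dvijotham et al. (2024) used it to build streaming algorithms with few buffers for private counting. We use the following sharp inequality of Ganelius (1976); see Jang and Haber (2001, Lemma 1) or Tanaka, Okayama and Sugihara (2016, Theorem 2.6), with exponent $1/4$. *For all sufficiently large $N$ there are $y_1,\dots,y_N\in(0,1]$ such that*

$$\max_{0\le s\le1}s^{1/4}\prod_{j=1}^N\Big|\frac{s-y_j}{s+y_j}\Big|\le Ce^{-\pi\sqrt N/2}.\tag{2.1}$$

One set of nodes serves only a bounded range of $\log n$. The nodes must therefore be changed infinitely often, without access to past observations. The next lemma shows that the resulting errors do not accumulate. Put $\eta=e^{-\pi\sqrt k}$.

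LEMMA 2. *For all sufficiently large $k$ there are real $k\times k$ matrices $A_n$, vectors $a_n\in\mathbb R^k$, and bounded continuous functions $\gamma_i:(0,\infty)\to\mathbb R^k$ such that, for $1\le i\le n$ and $0<c<\infty$,*

$$\Big|a_n^TA_n\cdots A_{i+1}\gamma_i(c)-\frac1{n+c}\Big|\le\frac{C\eta\min(1,c/i)}{\sqrt{i(n+c)}}.\tag{2.2}$$

PROOF. Apply (2.1) with $N=k-1$. After a small perturbation we may assume that the $y_j$ are distinct and less than 1. Put $x_j=1/y_j$ for $j<k$, $x_k=1$, and $r(x)=\prod_{j=1}^k(x-x_j)/(x+x_j)$. Then

$$|r(x)|\le C\eta^{1/2}x^{1/4}\,\frac{x-1}{x+1},\qquad x\ge1.\tag{2.3}$$

Let $\Lambda\ge2$ be an absolute integer, chosen below. For $m\ge0$ put $s_m=\Lambda^m/2$ and $\Theta_m(z)=r(z/s_m-1)$. This function has modulus one on the line $\operatorname{Re}z=s_m$. It has $k$ simple real zeros to the right of that line and $k$ simple poles in $(-\infty,0]$.

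Write $u_c(z)=(z+c)^{-1}$, and let $V_m$ be the real span of the functions
$$b_{m,j}=u_{s_m(x_j-1)},\qquad1\le j\le k,$$
whose poles are those of $\Theta_m$. Let $v$ be a finite real combination of functions $u_c$ with $c\ge0$. Define $P_mv$ as the element of $V_m$ which agrees with $v$ at the zeros of $\Theta_m$. It exists and is unique because Cauchy matrices are nonsingular. Put $Q_m=I-P_m$.

Fix $\nu\in\{4/3,4\}$, and let $\|\cdot\|_m$ be the $L_\nu$ norm on the line $\operatorname{Re}z=s_m$. We use two standard facts about Hardy spaces of a half-plane (Garnett (1981), Chapters I–III). The Riesz projection is bounded on $L_\nu$, and $\|v\|_{m+1}\le\|v\|_m$.

In the decomposition
$$v/\Theta_m=(Q_mv)/\Theta_m+(P_mv)/\Theta_m,$$
the first term has poles only to the left of the line, the second has poles only to the right, and both vanish at infinity. So the first term is the Riesz projection of $v/\Theta_m$. Hence, for an absolute $M_0\ge1$,

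$$\|Q_mv\|_m\le M_0\|v\|_m,\qquad\|P_mv\|_m\le M_0\|v\|_m.\tag{2.4}$$

Now apply Cauchy's formula and Hölder's inequality to $(Q_mv)/\Theta_m$, and bound $\Theta_m(n)$ by (2.3). This gives

$$|Q_mv(n)|\le C\eta^{1/2}(n/s_m)^{1/4}n^{-1/\nu}\|Q_mv\|_m,\qquad n\ge2s_m.\tag{2.5}$$

Since $r(-x)=1/r(x)$, inspection of poles shows that $u_c-r(1+c/s_m)\Theta_mu_c$ belongs to $V_m$. It agrees with $u_c$ at the zeros of $\Theta_m$, so
$$Q_mu_c=r(1+c/s_m)\Theta_mu_c.$$
Also $\|u_c\|_m\le C(s_m+c)^{1/\nu-1}$. By (2.3), and because $1/\nu\le3/4$, we have for all $m\ge\ell$

$$\|Q_mu_c\|_m\le\Delta:=C\eta^{1/2}\min(1,c/s_\ell)\,s_\ell^{-1/4}(s_\ell+c)^{1/\nu-3/4}.\tag{2.6}$$

Define $m(n)$ by $\Lambda^{m(n)}\le n<\Lambda^{m(n)+1}$, and take $\ell=m(i)$. Put $v_{\ell-1}=u_c$ and $v_m=P_mv_{m-1}$ for $m\ge\ell$. Then

$$u_c-v_m=Q_mu_c+P_m(u_c-v_{m-1}),\qquad Q_mv_{m-1}=Q_mu_c-Q_m(u_c-v_{m-1}).$$

By (2.4), (2.6) and induction, both functions have $\|\cdot\|_m$ norm at most $(2M_0)^{m-\ell}\Delta$.

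Choose $\Lambda\ge(4M_0)^4$. We have $u_c-v_{m(n)}=\sum_{m=\ell}^{m(n)}Q_mv_{m-1}$, and $s_\ell$ is within an absolute factor of $i$. So (2.5) yields

$$\begin{aligned}|u_c(n)-v_{m(n)}(n)|&\le C\eta^{1/2}n^{1/4-1/\nu}s_\ell^{-1/4}\Delta\sum_{j\ge0}(2M_0\Lambda^{-1/4})^j\\&\le C\eta\min(1,c/i)\,i^{-1/2}\,n^{1/4-1/\nu}(i+c)^{1/\nu-3/4}.\end{aligned}$$

The product of the last two factors is $n^{-1/2}$ for $\nu=4/3$ and $(i+c)^{-1/2}$ for $\nu=4$. The smaller of these is at most $\sqrt2\,(n+c)^{-1/2}$.

It remains to write $v_{m(n)}(n)$ in the required form. Use the bases $(b_{m,j})_j$. Let $\gamma_i(c)$ be the coordinate vector of $P_{m(i)}u_c$, and let $a_n=(b_{m(n),j}(n))_j$. If $n=\Lambda^m$ with $m\ge1$, let $A_n$ be the matrix of $P_m:V_{m-1}\to V_m$. Otherwise let $A_n=I$. Then $a_n^TA_n\cdots A_{i+1}\gamma_i(c)=v_{m(n)}(n)$. Finally, $\gamma_i(c)$ is a fixed linear image of the values of $u_c$ at $k$ positive points, so it is bounded and continuous. □

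THEOREM 1. *Let $f$ be any square integrable density and let $k\ge1$. There is a recursion of order $k$ such that*

$$J(f,\tilde f_n)\le\big(1+C\sqrt k\,e^{-2\pi\sqrt k}\big)J_n^*(f)\qquad\text{for all }n\ge1.\tag{A}$$

*The coefficients $A_n,a_n$ do not depend on $f$, and the kernels depend on $f$ only through $|\phi|$. For $k=1$ there is an estimator of the form* (1.2) *for which the factor in* (A) *may be replaced by $13/12$.*

PROOF. First let $k=1$. Put $\psi_i=i/(i+c)$ and use (1.2) with $\hat\delta_i=i\psi_i-(i-1)\psi_{i-1}$. Then $\sum e_i=0$. Moreover

$$i(i-1)(\psi_i-\psi_{i-1})^2=c\,\psi_i\psi_{i-1}(\psi_i-\psi_{i-1})\le\tfrac c3(\psi_i^3-\psi_{i-1}^3).$$

By (1.8),
$$\sum_ie_i^2\le\frac{c\,\psi_n^3}{3n^2}=\frac{cn}{3(n+c)^3}\le\frac1{12(n+c)}.$$
Lemma 1 gives the factor $13/12$. This also proves (A) for any bounded range of $k$.

For large $k$, take $A_n,a_n,\gamma_i$ from Lemma 2 and put

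$$\hat g_i(t)=\gamma_i(c(t))\,\mathbf 1\{\eta^2c(t)\le i\}.$$

This function is real, even and bounded, and it vanishes outside a set of finite measure. So $g_i$ is a vector of real $L_2$ functions.

Fix $t\ne0$. If $c=\infty$, all $e_i$ vanish, so suppose $c<\infty$. At most $\eta^2c$ indices satisfy $i<\eta^2c$, and for these $|e_i|=(n+c)^{-1}$. For the other indices we use (2.2), together with

$$\sum_{i\ge\eta^2c}i^{-1}\min(1,c/i)^2\le C\log(1/\eta),\qquad\sum_{i\ge1}i^{-1/2}\min(1,c/i)\le C\sqrt c.$$

Adding the two groups, we obtain

$$\sum_ie_i^2\le\frac{C\eta^2\log(1/\eta)}{n+c},\qquad\sum_i|e_i|\le C\eta\Big(\frac c{n+c}\Big)^{1/2}.\tag{2.7}$$

Since $\eta^2\log(1/\eta)=\pi\varepsilon_k$, (A) follows from Lemma 1. □

Like the optimum of Watson and Leadbetter, this recursion uses $|\phi|$. Less information is needed under their condition of algebraic decrease,

$$\lim_{|t|\to\infty}|t|^p|\phi(t)|=L,\qquad0<L<\infty,\quad p>\tfrac12.\tag{2.8}$$

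Carry out the construction with $c_0(t)=|t|^{2p}/L^2$ in place of $c(t)$. By (1.7) and the bounds just proved, the integrand of (1.6) is at most
$$\max(1,c_0|\phi|^2)\,\frac{1+C\varepsilon_k}{n+c_0}.$$
The first factor is bounded and tends to 1 as $|t|\to\infty$. The substitution $t=n^{1/2p}s$ and dominated convergence then give $\limsup_nJ(f,\tilde f_n)/J_n^*(f)\le1+C\varepsilon_k$. Thus one recursion, depending only on $k$, $p$ and $L$, serves all densities satisfying (2.8).

We next show that both the exponent $2\pi\sqrt k$ and the factor $\sqrt k$ in (A) are exact. This requires an eigenvalue bound, for nodes spaced like those of Ganelius.

LEMMA 3. *Let $K\ge2$ and $0\le\theta\le1$. Put*
$$\tau_j=\pi\big(\sqrt{K+1}-\sqrt{j+\theta}\big),\qquad m_j=\frac{\pi}{2\sqrt{j+\theta}}.$$
*The $K\times K$ matrix*
$$Z_{jl}=(m_jm_l)^{1/2}e^{-\tau_j-\tau_l}\operatorname{sech}\frac{\tau_j-\tau_l}2$$
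*has least eigenvalue at least $\kappa e^{-2\pi\sqrt{K+1}}$.*

PROOF. With $\xi_j=e^{\tau_j}$, the matrix
$$Y_{jl}=\operatorname{sech}\frac{\tau_j-\tau_l}2=\frac{2\sqrt{\xi_j\xi_l}}{\xi_j+\xi_l}$$
is positive definite. The formula for the inverse of a Cauchy matrix gives

$$(Y^{-1})_{jl}=\Pi_j\Pi_lY_{jl},\qquad\Pi_j=\prod_{l\ne j}\coth\frac{\tau_j-\tau_l}2.$$

The function $h(s)=\log\coth(s/2)$ is positive, decreasing and convex on $(0,\infty)$, with integral $\pi^2/4$. Fix $j$ and write $v=j+\theta$, $m=m_j$. Since $\pi(\sqrt v-\sqrt{v-u})\ge mu$ for $0\le u\le v$,

$$\log|\Pi_j|\le\sum_{u=1}^\infty h(mu)+\sum_{u=1}^\infty h\big(\pi(\sqrt{v+u}-\sqrt v)\big).$$

Both summands are convex functions of real $u>0$, so each sum is at most the corresponding integral over $(\frac12,\infty)$. Both summands are at least $h(m/2)$ on $(0,\frac12]$. Their integrals over $(0,\infty)$ are, respectively,
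$$\frac\pi2\sqrt v\qquad\text{and}\qquad\int_0^\infty2(\sqrt v+w)h(\pi w)\,dw=\frac\pi2\sqrt v+C.$$
Therefore $\log|\Pi_j|\le\pi\sqrt v+C-h(m/2)$. As $e^{-h(m/2)}=\tanh(m/4)\le m$, we get $e^{\tau_j}|\Pi_j|\le Cm_je^{\pi\sqrt{K+1}}$. Hence

$$|(Z^{-1})_{jl}|\le Ce^{2\pi\sqrt{K+1}}(m_jm_l)^{1/2}Y_{jl}.$$

Define $\tau_{K+1}$ by the same formula. Then $m_l/\sqrt2\le\tau_l-\tau_{l+1}\le\pi/2$, and comparison with $\int\operatorname{sech}(\tau/2)\,d\tau$ gives $\sum_lm_lY_{jl}\le C$. Schur's test with the vector $(m_l^{1/2})$ now bounds the norm of $Z^{-1}$ by $Ce^{2\pi\sqrt{K+1}}$. □

THEOREM 2. *Let $f$ satisfy* (2.8). *Then every recursion of order $k$, even one whose coefficients and kernels depend on $f$, satisfies*

$$\limsup_{n\to\infty}\frac{J(f,\tilde f_n)}{J_n^*(f)}\ge1+\kappa\sin\Big(\frac\pi{2p}\Big)\sqrt k\,e^{-2\pi\sqrt k}.\tag{B}$$

PROOF. Measure distances and inner products in the norm $\|g\|_f^2=(2\pi)^{-1}\int(1-|\phi|^2)|\hat g|^2$. By Lemma 1,

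$$\rho_n:=\frac{J(f,\tilde f_n)}{J_n^*(f)}-1\ge\sum_{i\le n}\frac{\operatorname{dist}^2(U_n,G_i)}{J_n^*(f)}.$$

Let $K=k+\lceil\sqrt k\rceil$ and $X=e^{2\pi\sqrt{K+1}}$. For $1\le x\le X$ put
$$y_i(x)=\big(i/J_n^*(f)\big)^{1/2}U_n,\qquad n=\lceil ix\rceil,$$
and let
$$T_i=\int_1^X\operatorname{dist}^2(y_i(x),G_i)\,\frac{dx}x.$$
A given $n$ corresponds to an $x$-interval of length at most $1/i$, on which $1/x\le2i/n$. Consequently
$$\sum_{n\le N}\frac{\rho_n}n\ge\sum_{i\le N/X}\frac{T_i}{2i}.$$
Dividing by $\log N$, we obtain

$$\limsup_n\rho_n\ge\tfrac12\liminf_iT_i.\tag{2.9}$$

Put $\alpha=1/(2p)\in(0,1)$. In the integrals for $J_n^*(f)$ and $\langle U_n,U_{n'}\rangle_f$, substitute $|t|=(L^2ib)^\alpha$. By (2.8), $c/i\to b$ and $1-|\phi|^2\to1$ as $i\to\infty$. Since $|t|^p|\phi(t)|$ is bounded, $(n+c)/i$ is at least a fixed positive multiple of $1+b$. So dominated convergence applies. Using

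$$\int_0^\infty\frac{b^{z-1}}{x+b}\,db=\frac{\pi x^{z-1}}{\sin\pi z},\qquad0<\operatorname{Re}z<1,\tag{2.10}$$

we find that $\langle y_i(x),y_i(x')\rangle_f$ converges to

$$\Gamma(x,x')=\frac{\sin\pi\alpha}\pi(xx')^{(1-\alpha)/2}\int_0^\infty\frac{b^{\alpha-1}\,db}{(x+b)(x'+b)}.$$

Take $x_j=e^{2\tau_j}$, with $\tau_j$ as in Lemma 3, and let $z_1,\dots,z_K$ be real. Parseval's identity for the Mellin transform and (2.10) give

$$\sum_{j,l}z_jz_l\Gamma(x_j,x_l)=\frac{\sin\pi\alpha}2\int\frac{\big|\sum_jz_jx_j^{-1/2+\mathrm i\omega}\big|^2}{|\sin\pi(\alpha/2+\mathrm i\omega)|^2}\,d\omega.$$

The denominator is at most $\cosh2\pi\omega$, and $\int e^{2\mathrm i\omega\tau}\operatorname{sech}(2\pi\omega)\,d\omega=\frac12\operatorname{sech}(\tau/2)$. Hence the limiting Gram matrix of the vectors $m_j^{1/2}y_i(x_j)$ dominates $\frac14(\sin\pi\alpha)Z$ as a quadratic form.

As $\theta$ runs over $(0,1)$, the points $x_j$ sweep out disjoint subintervals of $[1,X]$, with $|dx_j|/x_j=2m_j\,d\theta$. Thus

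$$T_i\ge2\int_0^1\sum_{j=1}^K\operatorname{dist}^2\big(m_j^{1/2}y_i(x_j),G_i\big)\,d\theta.$$

By (1.9), Lemma 3 and Fatou's lemma,
$$\liminf_iT_i\ge\kappa(\sin\pi\alpha)(K-k)e^{-2\pi\sqrt{K+1}}.$$
Since $K-k\ge\sqrt k$ and $\sqrt{K+1}\le\sqrt k+1$, (B) follows from (2.9). □

**3. On the cost of recursion over classes of densities.** Suppose now that $f$ is known only to lie in a nonempty class $\mathcal F$ of densities with

$$M=\sup_{f\in\mathcal F}\|f\|^2<\infty.\tag{3.1}$$

Smoothness and tail restrictions do not specify $|\phi|$, so the construction of Theorem 1 is not available. Instead we split the optimal kernel into increments on successively finer grids of sample sizes, and we average the smaller increments over fewer observations. This device is borrowed from multilevel Monte Carlo (Heinrich (2001)). The idea of keeping sums in readiness for future sample sizes appears in Yang and Yao (2023).

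THEOREM 3. *Let $\mathcal F$ satisfy* (3.1) *and let $k\ge1$. There is a recursion of order $k$, depending only on $k$ and $\mathcal F$, such that*

$$\sup_{f\in\mathcal F}J(f,\tilde f_n)\le(1+Ck^{-2})\big(J_n^*(\mathcal F)+M/n\big)\qquad\text{for all }n\ge1.\tag{C}$$

*For $k=1$ there is an estimator of the form* (1.2) *for which the first factor may be replaced by $4/3$.*

PROOF. For $\delta\in L_2$ and real $m>0$ put

$$B(\delta)=\sup_{f\in\mathcal F}\|f-f*\delta\|^2,\qquad R_m=\min_\delta\{B(\delta)+\|\delta\|^2/m\}.$$

The function $B$ is convex and continuous, so there is a unique minimizer $\zeta_m$. Write $v_m=\|\zeta_m\|^2$. By (1.6), any estimator (1.4) satisfies

$$\sup_{f\in\mathcal F}J(f,F_n)\le B\Big(\sum_iD_{n,i}\Big)+\sum_i\|D_{n,i}\|^2.\tag{3.2}$$

For (1.1) with kernel $\delta$, the MISE equals $\|f-f*\delta\|^2+(\|\delta\|^2-\|f*\delta\|^2)/n$. Replacing $\hat\delta(t)$ by the nearest point of $[0,1]$ does not increase (1.6) for any $f$, and it ensures $\|f*\delta\|^2\le M$. Therefore

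$$J_n^*(\mathcal F)\le R_n\le J_n^*(\mathcal F)+M/n.\tag{3.3}$$

It suffices to bound the risk by the stated multiples of $R_n$.

Strong convexity gives $B(\delta)+\|\delta\|^2/m\ge R_m+\|\delta-\zeta_m\|^2/m$. For real $m\le n$, use this at $m$ with $\delta=\zeta_n$ and at $n$ with $\delta=\zeta_m$, and add. The result is

$$\|\zeta_n-\zeta_m\|^2\le\frac{n-m}{n+m}(v_n-v_m).\tag{3.4}$$

In particular $v_m\le v_n$. Since $v_n-v_m\le\|\zeta_n-\zeta_m\|(\|\zeta_n\|+\|\zeta_m\|)$, we also get
$$\|\zeta_n-\zeta_m\|\le\frac{n-m}{n+m}(\|\zeta_n\|+\|\zeta_m\|).$$
It follows that

$$(m/n)^2v_n\le v_m\le v_n,\qquad\|\zeta_n-\zeta_m\|\le\log(n/m)\,\|\zeta_n\|.\tag{3.5}$$

First let $k=1$. Put $y_0=0$ and $y_i=\zeta_{3i/4}$, and use (1.2) with $\delta_i=iy_i-(i-1)y_{i-1}$. By (3.4),
$$\sum_{i\le n}i(i-1)\|y_i-y_{i-1}\|^2\le\sum_{i\le n}\frac{i(i-1)}{2i-1}\big(\|y_i\|^2-\|y_{i-1}\|^2\big).$$
The coefficients on the right increase with $i$. So, by summation by parts, the sum can only increase when each $\|y_i\|^2$ is replaced by its lower bound $(i/n)^2\|y_n\|^2$. It is then at most $n\|y_n\|^2/3$. By (1.8) and (3.2), the maximum risk is at most
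$$B(y_n)+\frac4{3n}\|y_n\|^2=R_{3n/4}\le\tfrac43R_n.$$
This proves the last assertion, and also (C) for $k<12$.

For $k\ge12$, let $H$ be the largest integer with $12\cdot2^H\le k$. For $0\le\ell\le H$ and real $y\ge1$, let $[y]_\ell$ be the largest point of the grid $\{2^{j/2^\ell}:j=0,1,\dots\}$ not exceeding $y$. For a point $y$ of the $\ell$-th grid put

$$d_{0,y}=\zeta_y,\qquad d_{\ell,y}=\zeta_y-\zeta_{[y]_{\ell-1}}\quad(\ell\ge1),\qquad\sigma_{\ell,y}=\big\lfloor\tfrac12\,16^{\ell-H}y\big\rfloor.$$

At time $n$, write $d_\ell$ and $\sigma_\ell$ for these quantities at $y=[n]_\ell$, and define

$$\tilde f_n(x)=\sum_{\ell=0}^H\frac1{n-\sigma_\ell}\sum_{\sigma_\ell<i\le n}d_\ell(x-X_i).\tag{3.6}$$

The running sum attached to $(\ell,y)$ has to be kept only while $\frac12\,16^{\ell-H}y<n<2^{1/2^\ell}y$. The number of sums kept at any one time is therefore at most
$$\sum_{\ell=0}^H\big\{2^\ell(4(H-\ell)+1)+2\big\}\le12\cdot2^H\le k.$$
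Assign each new sum to a free coordinate, which is cleared by a zero on the diagonal of $A_n$. This exhibits (3.6) as a recursion of order $k$.

Let $m=[n]_H$. The increments telescope, so $\sum_iD_{n,i}=\zeta_m$. Hence
$$\sum_i\|D_{n,i}\|^2=v_m/n+\sum_i\|D_{n,i}-\zeta_m/n\|^2.$$
By (3.5), $\|d_\ell\|\le2^{-\ell}\|\zeta_n\|$. Minkowski's inequality now gives

$$\begin{aligned}\Big(\sum_i\|D_{n,i}-\zeta_m/n\|^2\Big)^{1/2}&\le\sum_\ell\|d_\ell\|\Big(\frac1{n-\sigma_\ell}-\frac1n\Big)^{1/2}\\&\le\sum_\ell2^{-\ell}4^{\ell-H}\Big(\frac{v_n}n\Big)^{1/2}\le2^{1-H}\Big(\frac{v_n}n\Big)^{1/2}.\end{aligned}$$

Also $R_m\le B(\zeta_n)+v_n/m$ and $n/m\le2^{1/2^H}$. So, by (3.5),

$$B(\zeta_m)+\frac{v_m}n\le R_n+(v_n-v_m)\Big(\frac1m-\frac1n\Big)\le R_n+C4^{-H}\frac{v_n}n.$$

Since $v_n/n\le R_n$ and $4^{-H}\le Ck^{-2}$, (C) follows from (3.2) and (3.3). □

The next result shows that the root-exponential order of Theorem 1 does not extend to classes.

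THEOREM 4. *For each $k\ge1$ there is a class $\mathcal F$ satisfying* (3.1), *with $nJ_n^*(\mathcal F)\to\infty$, such that every recursion of order $k$ satisfies*

$$\limsup_{n\to\infty}\frac{\sup_{f\in\mathcal F}J(f,\tilde f_n)}{J_n^*(\mathcal F)}\ge1+\kappa k^{-2}.\tag{D}$$

PROOF. Let $K=2k$, $h=5/(36K)$ and $w=h^2/2$. For $1\le j\le K$ put

$$\lambda_j=\tfrac19+jh,\qquad x_j=(\lambda_j^{-1/2}-1)/\lambda_j\in[4,18],\qquad b_j=(1-\lambda_j^2)/2.$$

Then $(1+x_j\lambda_j)^{-2}=\lambda_j$, and for $l\ne j$,

$$(\lambda_j^2+b_j)-(\lambda_j\lambda_l+b_l)=\tfrac12(\lambda_j-\lambda_l)^2\ge w.\tag{3.7}$$

Let $f_0$ be the average of the density $(1-\cos x)/(\pi x^2)$ and its translate by $\pi$. Then $f_0(x)\ge\kappa/(1+x^2)$, and $\hat f_0$ vanishes outside $[-1,1]$.

We construct the class in stages $r=1,2,\dots$, starting from $T_0=N_0=1$. Suppose that $[-T_{r-1},T_{r-1}]$ contains the supports of all characteristic functions constructed so far. Take a large $W=W_r\ge rT_{r-1}$. Outside that interval choose disjoint sets $I_0,I_1,\dots,I_K,I_\infty$, each a symmetric pair of intervals. Their measures under $dt/2\pi$ are to be $W,wW,\dots,wW,W^2$, respectively.

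Let $\chi_j\ge0$ be the even function whose square is $\lambda_j$ on $I_0$, $1$ on $I_j$, $b_j/W$ on $I_\infty$, and $0$ elsewhere. Make it smooth by lowering it within distance one of the ends of these intervals. Define $f_{r,j}$ by
$$\hat f_{r,j}=\hat f_0+N^{-1/2}\chi_j.$$
The perturbation of $f_0$ is $N^{-1/2}$ times a real Schwartz function of integral zero. Choose the integer $N=N_r\ge W_rN_{r-1}$ so large that every $f_{r,j}$ is a density.

Let $\mathcal F$ consist of all the $f_{r,j}$. Since $\|f_{r,j}-f_0\|^2\le2W_r/N_r\le2/N_{r-1}$, condition (3.1) holds.

Put $n_j=\lceil x_jN\rceil$ and
$$\mu_j=\frac{\lambda_j}{1+x_j\lambda_j}+\frac w{1+x_j}+b_j\in[\tfrac13,1].$$
As $r\to\infty$, Lemma 1 gives

$$J_{n_j}^*(f_{r,j})\ge(\mu_j-o(1))W/N.\tag{3.8}$$

By (1.6), $nJ_n^*(\mathcal F)$ is nondecreasing, so (3.8) shows that it tends to infinity.

For an upper bound, take $\hat\delta$ equal to $1$ on $[-T_{r-1},T_{r-1}]$, to $x_j\lambda_j/(1+x_j\lambda_j)$ on $I_0$, to $x_j/(1+x_j)$ on $I_j$, and to $0$ elsewhere. The integrated squared bias is zero for densities of earlier stages, and at most $2/N$ for those of later stages. For $f_{r,l}$ with $l\ne j$ it is at most $(\lambda_j\lambda_l+w+b_l)W/N$. For $l=j$ it is at most
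$$\{\lambda_j^2+w(1+x_j)^{-2}+b_j\}W/N.$$
By (3.7), this last quantity bounds $B(\delta)$ for large $r$. Adding $\|\delta\|^2/n_j$, we obtain

$$J_{n_j}^*(\mathcal F)\le(\mu_j+o(1))W/N.\tag{3.9}$$

Finally, restrict all transforms to $I_1\cup\dots\cup I_K$, where $1-|\hat f_{r,j}|^2\ge\frac12$. The function $\hat U_{n_j}$ belonging to $f_{r,j}$ is then supported in $I_j$. Away from the ends of $I_j$ it is at least $1/(19N)$. These $K$ functions are therefore orthogonal, with squared norms at least $\kappa wW/N^2$.

For each $i\le N$, apply (1.9) to these functions and the restricted transforms of $G_i$. Sum over $i$ and average over $j$. Lemma 1 then shows that for some $j$,
$$J(f_{r,j},\tilde f_{n_j})\ge J_{n_j}^*(f_{r,j})+\kappa wW/N.$$
Together with (3.8) and (3.9), this proves (D). □

We now return to the conditions of Cheng and Serfling. For $0<\beta\le1$ and $0<q<\infty$, let $\mathcal F_{\beta,q}$ be the class of densities such that

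$$|f(x)-f(y)|\le L_1|x-y|^\beta\ \text{ for all }x,y,\qquad\sup_{t>0}t^q\int_{|x|>t}f\le L_2.\tag{3.10}$$

COROLLARY. *Suppose that some density satisfies* (3.10) *with constants strictly smaller than $L_1$ and $L_2$. Then*

$$J_n^*(\mathcal F_{\beta,q})\asymp n^{-\beta(2q+1)/[(2\beta+1)q+\beta+1]},\tag{E}$$

*and for each $k$ there is a recursion of order $k$ with*

$$\limsup_{n\to\infty}\frac{\sup_{f\in\mathcal F_{\beta,q}}J(f,\tilde f_n)}{J_n^*(\mathcal F_{\beta,q})}\le\min\big(\tfrac43,\,1+Ck^{-2}\big).$$

PROOF. The densities in the class are uniformly bounded, so (3.1) holds. The second assertion follows from (E) and Theorem 3. In proving (E) we let constants depend on the class. Put $2s=\beta(2q+1)/(q+1)$ and $\Omega=n^{1/(2s+1)}$, so that the right side of (E) is $\Omega/n$.

For $0<|h|\le1$ and $T=|h|^{-\beta/(q+1)}$, splitting the integral at $|x|=2T$ gives
$$\|f(\cdot+h)-f\|^2\le4TL_1^2|h|^{2\beta}+2L_1L_2|h|^\beta T^{-q}\le C|h|^{2s}.$$
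The uniform kernel on $[-1/\Omega,1/\Omega]$ therefore has MISE at most $C\Omega/n$.

For the lower bound, let $f_0$ be the density in the hypothesis, and let $\chi$ be a smooth even density supported in $[-1,1]$. Put $T=\Omega^{\beta/(q+1)}$. For $\Omega\le\omega\le2\Omega$ define
$$f_\pm(x)=(1-\epsilon T^{-q})f_0(x)+\epsilon\,\Omega^{-\beta}\chi(x/T)(1\pm\sin\omega x).$$
The added term has mass $\epsilon T^{-q}$, and its two constants in (3.10) are $O(\epsilon)$. So $f_\pm\in\mathcal F_{\beta,q}$ for a small fixed $\epsilon>0$.

For large $n$ we have $|\hat f_+(t)-\hat f_-(t)|\ge\kappa\Omega^{-\beta}T$ whenever $|t-\omega|\le1/T$. Hence, for every $\delta$,
$$B(\delta)\ge\kappa\Omega^{-2\beta}T^2\int_{|t-\omega|\le1/T}|1-\hat\delta|^2\,dt.$$
Average over $\omega$ and use $\Omega^{-2\beta-1}T=1/n$. This gives
$$B(\delta)+\frac{\|\delta\|^2}n\ge\frac\kappa n\int_\Omega^{2\Omega}\big(|1-\hat\delta|^2+|\hat\delta|^2\big)dt\ge\frac{\kappa\Omega}n.$$
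Now (E) follows from (3.3). □

The upper bound in (E) is essentially due to Cheng and Serfling, since it results from balancing their bounds (2.4) and (2.7). The exponent printed in their Theorem 2 lacks the term $\beta$ in its denominator, and by (E) it cannot hold uniformly over the class. Once it is corrected, no δ-function estimator improves on the rate. What remains is the constant, and the Corollary attains the best constant recursively to within a factor $1+O(k^{-2})$.

Results (A)–(D) separate two situations. When the recursion is tuned to one density, a relative loss $\epsilon$ can be achieved with $k\sim(2\pi)^{-2}\log^2(1/\epsilon)$ stored functions as $\epsilon\to0$, and under (2.8) asymptotically no fewer will do. When it is tuned to a class with $nJ_n^*(\mathcal F)\to\infty$, a number of order $\epsilon^{-1/2}$ suffices for large samples, and this order is necessary in the worst case. The class in Theorem 4 depends on $k$, and we do not claim that $k^{-2}$ is exact for $\mathcal F_{\beta,q}$. The absolute constants have not been optimized.

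All comparisons here are between estimators with nonrandom coefficients and translation kernels. Estimators with locally data-driven bandwidths lie outside this family and can have faster rates under tail conditions; see Goldenshluger and Lepski (2014).
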